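# An elementary proof of the multivariate peaks-over-threshold theorem

Claude

*Autonomous unpublished manuscript*

The multivariate generalized Pareto (GP) distribution owes its role in extreme value statistics to a theorem of Rootzén and Tajvidi which links limits of exceedances to limits of componentwise maxima. We give a short, elementary proof. Suppose that the positive parts of the scaled exceedances of a continuous curve of levels converge to a proper distribution whose margins are non-degenerate on $(0,\infty)$. By iterating one affine change of level, we show that maxima then converge to an extreme value distribution $G$, and that exceedances have the GP limit wherever $G>0$. Conversely, convergence of maxima to a $G$ with $0<G(\mathbf 0)<1$ gives the GP limit wherever $G>0$, along a curve which can be taken increasing if no margin of $G$ has a negative upper endpoint. Bivariate examples show that the restrictions on the margins and to $G>0$, some of which are missing from the original statement, cannot be dropped.

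*Keywords:* domain of attraction; generalized Pareto distribution; multivariate extreme value theory; peaks-over-threshold method

## 1. Introduction

Extremes are usually analysed by fitting either an extreme value (EV) distribution to block maxima or a GP distribution to exceedances of a high level. In one dimension the two approximations are valid for the same underlying distributions, by results of Balkema and de Haan (1974) and Pickands (1975). Rootzén and Tajvidi (2006, Theorem 2.1) extended this to random vectors, with a vector counted as an exceedance when at least one component is above its level. For background, see Beirlant *et al.* (2004) and Naveau and Segers (2024).

The harder implication goes from exceedances to maxima. Convergence is then given only on the positive orthant, and has to be continued outside it. Rootzén and Tajvidi reparameterize the curve of levels, compare the levels at $t$ and $\Delta t$ for every $\Delta$ by a convergence of types argument, and piece together the resulting extensions. Two steps there need further justification. Convergence of types is applied to distributions which are known to converge only on a half-line, and the limit is taken to have no mass at the origin. Ferreira and de Haan (2014, Theorem 3.2) prove a version for stochastic processes. They assume convergence on the whole space, choose levels with exceedance probability exactly $1/t$, and identify the margins by a result from the theory of regular variation.

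The aim of this paper is to give a simpler, complete proof. The argument for the harder implication has three steps:

- the exceedance probability has no jumps in the limit, since a jump would let a pure change of scale alter the total mass of a margin;
- multiplying the exceedance probability by one fixed $\lambda>1$ corresponds to one affine map $A$, which is read off from two quantiles;
- either some iterate of $A$ moves a given point into the positive orthant, where the limit is known, or none does, and then the normalized tail at that point tends to infinity.

No extensions have to be matched, and the shape of the margins never has to be found. The three steps use only monotonicity and basic facts about weak convergence. They need neither a monotone curve nor any regularity of the scale function.

The plan of comparing two levels is that of Rootzén and Tajvidi. Reading off an affine map from two quantiles is the device behind the usual proof of Khintchine's convergence of types theorem (Leadbetter *et al.* 1983, Section 1.2); see also de Haan (1970) and Barbe (2008) for quantile methods. Iteration of an affine relation is familiar from the classical analysis of max-stable laws. A related continuation theorem, for univariate maxima whose limit on an interval is already known to be EV, is due to Gnedenko and Senusi-Bereksi (1983). What we add is the argument for the first step and the dichotomy in the third.

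The original statement needs two corrections. First, its limit formula can fail where the EV distribution vanishes. This is known: see Ferreira and de Haan (2014, Section 2.2) and Rootzén *et al.* (2018, Section 2.2), who restate the theorem with a truncation at the lower endpoints and with continuous scale functions. Second, an increasing curve need not exist if a margin of the EV distribution has a negative upper endpoint.

Section 2 states the theorem with these corrections, and Section 3 shows by examples that they are necessary. The proofs are in Section 4.

## 2. Exceedances and maxima

Operations and inequalities between vectors are componentwise. Let $\mathbf X$ be a $d$-dimensional random vector with distribution function (d.f.) $F$, and write $\bar F(\mathbf y)=1-F(\mathbf y)=P(\mathbf X\nleq\mathbf y)$. A d.f. $G$ with non-degenerate margins $G_j$ is an EV distribution, and $F\in D(G)$, if
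$$F^n(\mathbf b_n+\mathbf a_n\mathbf x)\to G(\mathbf x)\quad\text{weakly}\tag{1}$$
for some $\mathbf a_n>\mathbf 0$ and $\mathbf b_n$.

By the extremal types theorem (Leadbetter *et al.* 1983, Section 1.4), each $G_j$ has the form $\exp\{-(1+\gamma_j(x-\mu_j)/\alpha_j)_+^{-1/\gamma_j}\}$, read as a limit if $\gamma_j=0$. In particular $G$ is continuous, and $G_j$ is strictly increasing where $0<G_j<1$. This is the only result from extreme value theory which we use. It enters only in part (i) below and, through that part, in the uniqueness claim of part (ii).

If $0<G(\mathbf 0)<1$, the associated GP distribution function is
$$H_G(\mathbf x)=\frac{1}{-\log G(\mathbf 0)}\log\frac{G(\mathbf x)}{G(\mathbf x\wedge\mathbf 0)},\qquad G(\mathbf x)>0 .$$

**Definition 2.1.** *A curve of levels is a continuous function $\mathbf u:[1,\infty)\to\mathbb R^d$ with $\bar F(\mathbf u(t))>0$ and $\bar F(\mathbf u(t))\to0$ as $t\to\infty$. A scale function is any function $\boldsymbol\sigma:[1,\infty)\to(0,\infty)^d$. A d.f. $H$ has non-degenerate margins on $\mathbb R_+$ if for each $j$ there is a $\xi_j>0$ with $H_j(0)<H_j(\xi_j)<1$.*

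The last condition says that the support of each margin has at least two points in $(0,\infty)$. Given $\mathbf u$ and $\boldsymbol\sigma$, put $\mathbf X_t=(\mathbf X-\mathbf u(t))/\boldsymbol\sigma(t)$.

**Theorem 2.1.** (i) *Let $G$ be an EV distribution with $0<G(\mathbf 0)<1$, and let $F\in D(G)$. Then there are a curve of levels and a scale function such that, as $t\to\infty$,*
$$P(\mathbf X_t\le\mathbf x\mid\mathbf X_t\nleq\mathbf 0)\to H_G(\mathbf x)\quad\text{for all $\mathbf x$ with }G(\mathbf x)>0.\tag{2}$$
*If no margin of $G$ has a negative upper endpoint, the curve can be chosen strictly increasing in every component.*

(ii) *Let $H$ be a proper d.f. on $[0,\infty)^d$ with non-degenerate margins on $\mathbb R_+$. Suppose that, for some curve of levels and some scale function,*
$$P(\mathbf X_t\le\mathbf x\mid\mathbf X_t\nleq\mathbf 0)\to H(\mathbf x)\quad\text{at all continuity points $\mathbf x>\mathbf 0$ of }H.\tag{3}$$
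*Then there is exactly one EV distribution $G$ with $G(\mathbf x)=\mathrm e^{-\bar H(\mathbf x)}$ for $\mathbf x>\mathbf 0$. It satisfies $G(\mathbf 0)=\mathrm e^{-1}$ and $F\in D(G)$, and (2) holds along the given curve.*

Condition (3) means that the conditional distribution of $\mathbf X_t\vee\mathbf 0$ converges weakly to $H$. That $H(\mathbf 0)=0$ is a conclusion and not an assumption. We have left out the convention $\mathbf u(1)=\mathbf 0$ of Rootzén and Tajvidi, since an initial piece of the curve does not affect the limits.

Where $G(\mathbf x)=0$, the original statement gives the limit $0$, through the convention $0/0=1$. By (2) and monotonicity this is correct whenever $\inf\{H_G(\mathbf y):\mathbf y>\mathbf x,\ G(\mathbf y)>0\}=0$. Thus it is correct for all such $\mathbf x$ if the GP distribution has no mass on its lower boundary. Example 3.1 shows that it is false in general.

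Part (ii), applied with $H$ the d.f. of $\mathbf X\vee\mathbf 0$, at once gives the harder half of the characterization by threshold stability.

**Corollary 2.1.** *Let $F$ have non-degenerate margins on $\mathbb R_+$. Suppose that, for some curve of levels and some scale function, $P(\mathbf X_t\le\mathbf x\mid\mathbf X_t\nleq\mathbf 0)=F(\mathbf x)$ for all $t$ and all $\mathbf x>\mathbf 0$. Then there is an EV distribution $G$ such that $F(\mathbf x)=H_G(\mathbf x)$ for $\mathbf x>\mathbf 0$, and also for every other $\mathbf x$ with $G(\mathbf x)>0$ at which the identity holds for all $t$.*

## 3. Bivariate examples

The examples in this section explain the form of Theorem 2.1. They are not used in its proof.

**Example 3.1.** *The condition $G(\mathbf x)>0$ in (2) cannot be dropped.* Let $Z$ be symmetric with $P(Z>z)=1/(2z)$ for $z\ge1$, and let $\mathbf X=(Z,-Z)$. Then (1) holds with $\mathbf a_n=\mathbf b_n=(n,n)$ and
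$$-\log G(\mathbf x)=\frac1{2(1+x_1)}+\frac1{2(1+x_2)},\qquad x_1,x_2>-1 .$$
Take any curve and scale function for which (2) holds, for instance $\mathbf u(t)=\boldsymbol\sigma(t)=(t,t)$, and put $w_j=u_j^{-1}/(u_1^{-1}+u_2^{-1})$. Convergence of the margins says that $w_j/(1+x\sigma_j/u_j)\to1/(2+2x)$ for $x>0$. Hence $u_1\sim u_2\sim\sigma_1\sim\sigma_2$.

At $\mathbf x=(-3/2,1)$, where $G$ vanishes, the conditional probability in (2) is therefore eventually equal to $P(u_2<-Z\le u_2+\sigma_2)/\bar F(\mathbf u)$. This tends to $1/4$ and not to $0$.

**Example 3.2.** *An increasing curve need not exist.* Let $\mathbf X=(Z,Z)$ with $Z$ uniform on $(0,1)$. With $\mathbf b_n=(1-1/n,1+1/n)$ and $\mathbf a_n=(1/n,1/n)$ we obtain $-\log G(\mathbf x)=\max(1-x_1,-1-x_2,0)$. Here $G(\mathbf 0)=\mathrm e^{-1}$, and $H_G$ is the d.f. of $(Z,Z-2)$.

Given an exceedance, the second component of $\mathbf X_t$ is uniform on an interval with length $\bar F(\mathbf u)/\sigma_2$ and right endpoint $(1-u_2)/\sigma_2$. If (2) holds, these quantities tend to $1$ and $-1$. Thus $u_2(t)-1\sim\bar F(\mathbf u(t))$, so $u_2(t)$ tends to $1$ from above and cannot be increasing.

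**Example 3.3.** *Both conditions on $H$ in part (ii) are needed.* Take $\mathbf u(t)=(t,t)$.

(a) Let $N$ be integer-valued with $P(N\ge k)=1/k!$ for $k\ge1$, and let $\mathbf X$ be $(N,0)$ or $(0,N)$ according to an independent fair coin. With $\sigma_j(t)=\lfloor t\rfloor+1-t$, condition (3) holds with mass $1/2$ at each of $(1,0)$ and $(0,1)$. The margins are non-degenerate on $[0,\infty)$, but not on $(0,\infty)$.

(b) Let $P(N=k)=2^{-k}$ for $k\ge1$, and let $\mathbf X$ be $N!\,(1,2)$ or $N!\,(2,1)$ according to an independent fair coin. For $2(k-1)!\le t<2\,k!$ an exceedance means that $N\ge k$, and we put $\sigma_j(t)=(k+1)!$. The limit in (3) has mass $1/2$ at the origin and $1/8$ at each of $(1,2)$ and $(2,1)$, while mass $1/4$ escapes to infinity. Each margin has two atoms in $(0,\infty)$, but $H$ is not proper.

In both cases $\mathrm e^{-\bar H}$ is discontinuous on $\mathbf x>\mathbf 0$, and so is not part of an EV distribution.

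## 4. Proofs

We work with the normalized tail and its margins,
$$p(t)=\bar F(\mathbf u(t)),\qquad L_t(\mathbf x)=\frac{P(\mathbf X_t\nleq\mathbf x)}{p(t)},\qquad L_{t,j}(x)=\frac{P(X_j>u_j(t)+\sigma_j(t)x)}{p(t)} .$$
These functions are non-increasing in $\mathbf x$ and $x$. Hence convergence on a dense set extends to the continuity points of the limit, and at such points the argument may be perturbed by $o(1)$. We use this without further comment.

Directly from the definitions,
$$P(\mathbf X_t\le\mathbf x\mid\mathbf X_t\nleq\mathbf 0)=L_t(\mathbf x\wedge\mathbf 0)-L_t(\mathbf x),\qquad L_t(\mathbf 0)=1,\tag{4}$$
and $L_t(\mathbf x\wedge\mathbf 0)\le L_t(\mathbf x)+1$. So (2) follows once we have shown that
$$L_t(\mathbf x)\to\frac{\log G(\mathbf x)}{\log G(\mathbf 0)}\in[0,\infty]\quad\text{for all }\mathbf x.\tag{5}$$

*Proof of Theorem 2.1* (i). Since $G$ is continuous, (1) gives $n\bar F(\mathbf b_n+\mathbf a_n\mathbf x)\to-\log G(\mathbf x)$ for all $\mathbf x$, and similarly for the margins. Let $\mathbf u(t)$ and $\boldsymbol\sigma(t)$ be the linear interpolations of $\mathbf b_n$ and $\mathbf a_n$.

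Fix $\mathbf x$ with $G(\mathbf x)>0$, and put $\mathbf y(t)=\mathbf u(t)+\boldsymbol\sigma(t)\mathbf x$. For $n\le t\le n+1$ the value $y_j(t)$ lies between $y_j(n)$ and $y_j(n+1)$, so that
$$|\bar F(\mathbf y(t))-\bar F(\mathbf y(n))|\le\sum_{j=1}^d|\bar F_j(y_j(n+1))-\bar F_j(y_j(n))|=o(1/n).$$
Thus $t\bar F(\mathbf y(t))\to-\log G(\mathbf x)$. By monotonicity and the continuity of $G$, this also holds when $G(\mathbf x)=0$. Taking $\mathbf x=\mathbf 0$ shows that $\mathbf u$ is a curve of levels, after an initial piece has been discarded. Dividing the two limits gives (5).

For the last claim it is enough to make $\mathbf b_n$ strictly increasing. Fix a component and drop its index. The condition on the endpoint gives $G(-\varepsilon)<G(0)$ for $\varepsilon>0$. Hence, for large $n$ and all $m\ge n$,
$$F^m(b_n-\varepsilon a_n)\le F^n(b_n-\varepsilon a_n)<F^m(b_m),$$
so that $b_m>b_n-\varepsilon a_n$. The strictly increasing sequence
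$$b_n'=\inf_{m\ge n}b_m-2^{-n}\min_{m\le n}a_m$$
therefore satisfies $b_n'=b_n+o(a_n)$, and may replace $b_n$ in (1). $\square$

From now on we assume the hypotheses of part (ii). By (4), they give $L_t\to\bar H$ and $L_{t,j}\to\bar H_j$ at the positive continuity points of the limits. Put $c_j=\bar H_j(0)$. By right continuity we may take $\xi_j$ to be a continuity point of $H_j$, with $0<\bar H_j(\xi_j)<c_j$.

Any two levels are related by the identity
$$L_t(\mathbf x)=\frac{p(s)}{p(t)}\,L_s(A_{s,t}\mathbf x),\qquad A_{s,t}\mathbf x=\frac{\mathbf u(t)-\mathbf u(s)+\boldsymbol\sigma(t)\mathbf x}{\boldsymbol\sigma(s)},\tag{6}$$
which also holds for each margin. The proofs of the two lemmas concern one component at a time. In them we drop the index $j$ and write $\ell_t=L_{t,j}$ and $h=\bar H_j$.

**Lemma 4.1.** *There is a function $\tau$ such that $\tau(r)\to\infty$ and $r\,p(\tau(r))\to1$ as $r\to\infty$.*

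*Proof.* Since $F$ is upper semicontinuous and $\mathbf u$ is continuous, $p$ is lower semicontinuous. Hence $\tau(r)=\min\{t:p(t)\le1/r\}$ exists. It tends to infinity because $p$ is bounded away from zero on bounded intervals.

If the lemma is false, there are a $\delta>0$ and a sequence of points $t=\tau(r)\to\infty$ with $p(t)\le(1-\delta)p(s)$ for all $s<t$. Consider the first component. For each of these $t$ choose $s\in(t-1,t)$ so close to $t$ that, along the sequence,
$$u(t)-u(s)=o(\sigma(t)),\qquad P(u(s)<X<u(t))=o(p(t)).$$
Pass to a subsequence on which $p(t)/p(s)\to\theta<1$ and $\sigma(s)/\sigma(t)\to\beta\in[0,\infty]$. By (6), with $s$ and $t$ interchanged,
$$\ell_s(x)=(\theta+o(1))\,\ell_t\Big(\frac{\sigma(s)}{\sigma(t)}\,x+o(1)\Big).$$
Let $x>0$ be a continuity point of $h$. There are three cases.

- If $\beta>0$, the argument of $\ell_t$ eventually stays above a positive constant, so $h(x)\le\theta c$. This is false for small $x$.
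- If $\beta=0$ and $\theta>0$, the argument tends to $0$, so $h(x)\ge\theta c>0$. This is false for large $x$.
- If $\theta=0$, then $P(X>u(s),\,X\ne u(t))\le p(t)+o(p(t))=o(p(s))$. But $u(s)+\sigma(s)\xi$ divides $(u(s),\infty)$ into two intervals, and both have probability of order $p(s)$ because $0<h(\xi)<c$. One of them does not contain $u(t)$, which is a contradiction. $\square$

**Lemma 4.2.** *Let $1<\lambda<\min_jc_j/\bar H_j(\xi_j)$, and put $s=s(t)=\tau(1/(\lambda p(t)))$. Then $s\to\infty$, $p(s)/p(t)\to\lambda$ and $A_{s,t}\to A$. Here $A$ is a componentwise affine map with positive slopes, which is determined by $H$ and $\lambda$.*

*Proof.* The first two claims follow from Lemma 4.1. For the third, fix a component, and for $0<v<c$ define the quantiles
$$q_t(v)=\inf\{x\in\mathbb R:\ell_t(x)\le v\},\qquad q(v)=\inf\{x>0:h(x)\le v\}\in(0,\infty).$$
If $q$ is continuous at $v$ and $v_t\to v$, then $q_t(v_t)\to q(v)$. Indeed, for continuity points $x,x'$ of $h$ with $0<x<q(v)<x'$ we have $h(x)>v>h(x')$, and hence eventually $x\le q_t(v_t)\le x'$.

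By (6), $A_{s,t}\,q_t(v)=q_s(v\,p(t)/p(s))$. Thus, for all $v\in(0,c)$ outside a countable set,
$$A_{s,t}\big(q(v)+o(1)\big)=q(v/\lambda)+o(1).\tag{7}$$
Choose two such values $v$ and $w$ with $v<h(\xi)$ and $\lambda h(\xi)<w<c$. Then $q(v)>\xi\ge q(w)$ and $q(v/\lambda)>\xi\ge q(w/\lambda)$. By (7), $A_{s,t}$ converges to the increasing affine map which takes $q(v)$ and $q(w)$ to $q(v/\lambda)$ and $q(w/\lambda)$. $\square$

*Proof of Theorem 2.1* (ii). Fix $\lambda$ as in Lemma 4.2, and let $s_k(t)$ be the $k$th iterate of $s(t)$. Applying (6) $k$ times gives
$$L_t(\mathbf x)=(\lambda^k+o(1))\,L_{s_k(t)}\big(A^k\mathbf x+o(1)\big),\qquad k=0,1,\dots\tag{8}$$
Call $\mathbf x$ regular if no component of any $A^k\mathbf x$ is an atom of the corresponding margin of $H$. This excludes only countably many values of each component. For regular $\mathbf x$, (8) shows that
$$L_t(\mathbf x)\to\lambda^k\bar H(A^k\mathbf x)\qquad\text{if }A^k\mathbf x>\mathbf 0.\tag{9}$$
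Otherwise some component of $A^k\mathbf x$, say the $j$th, is at most $0$. The last factor in (8) is then eventually at least $L_{s_k(t),j}(\varepsilon)$, for any $\varepsilon>0$. Hence
$$\liminf_{t\to\infty}L_t(\mathbf x)\ge\lambda^k\min_jc_j\qquad\text{if }A^k\mathbf x\not>\mathbf 0.\tag{10}$$
Either (9) applies for some $k$, or (10) applies for every $k$ and $L_t(\mathbf x)\to\infty$. So $L_t(\mathbf x)$ has a limit $L(\mathbf x)\in[0,\infty]$ at every regular point, and this limit is determined by $H$.

By (9) with $k=0$, $L(\mathbf x)\to0$ as all components tend to $\infty$. By (10), $L(\mathbf x)\to\infty$ as any one component tends to $-\infty$. Further, with $t=\tau(n)$, Lemma 4.1 gives
$$F^n(\mathbf u(t)+\boldsymbol\sigma(t)\mathbf x)=\big(1-p(t)L_t(\mathbf x)\big)^n\to\mathrm e^{-L(\mathbf x)}$$
at regular points. These d.f.s therefore converge weakly to a proper d.f. $G$, and $L_t\to-\log G$ at the continuity points of $G$. Since $G=\mathrm e^{-\bar H}$ on $\mathbf x>\mathbf 0$, we have $0<G_j(\xi_j)<1$, so the margins are non-degenerate. Thus $G$ is an EV distribution and $F\in D(G)$.

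The continuity of $G$ can be seen directly. By (8) with $k=1$ and right continuity, $G(\mathbf x)=G(A\mathbf x)^\lambda$. So the range of $G_j$ is invariant under $y\mapsto y^{\lambda}$ and $y\mapsto y^{1/\lambda}$, for every $\lambda>1$ close enough to $1$. The range contains one point of $(0,1)$, and hence all of them, so $G_j$ has no jumps. It follows that $L_t(\mathbf x)\to-\log G(\mathbf x)$ for all $\mathbf x$. Now $L_t(\mathbf 0)=1$ gives $G(\mathbf 0)=\mathrm e^{-1}$, and (5) is proved.

Finally, let $G'$ be any EV distribution with $G'=\mathrm e^{-\bar H}$ on $\mathbf x>\mathbf 0$, and take $F'\in D(G')$. By right continuity $G'(\mathbf 0)=\mathrm e^{-1}$. The proof of part (i) gives a curve along which the normalized tails of $F'$ converge to $-\log G'$. In particular $F'$ satisfies (3) with the same $H$. Since the limit of the normalized tails is determined by $H$, we conclude that $G'=G$. $\square$
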